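# Change point tests on principal components without a factor structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change points in large factor models are commonly detected by scanning the second moments of a few principal components. Existing theory requires every retained component to estimate a pervasive factor. We show that, for Gaussian panels with general serial and cross-sectional dependence, no factor structure is needed. Once a vanishing fraction of the sample is trimmed, the moving sum and sup-LM statistics have their standard null limits for any covariance matrix and any fixed or estimated number of components. What limits them is the ratio $N/(mT)$, where $N$ is the dimension, $T$ the sample size and $m$ the bandwidth of the long-run variance estimator. For $N\le T^{3/2-\epsilon}$, and up to logarithmic factors, the tests are valid when this ratio vanishes and can reject a true null with probability tending to one when it diverges. We also prove that multiple change point detection remains consistent when the number of factors is over-specified.

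*Keywords:* data segmentation, MOSUM, factor model, over-specification, spurious breaks

*MSC subject classification:* 62M10, 62H25

## 1 Introduction

A change in the loadings of a factor model can be rewritten as a change in the covariance of a few pseudo factors. This observation underlies the tests of Chen et al. (2014), Han and Inoue (2015), Baltagi et al. (2021) and Bai et al. (2024), and the moving sum (MOSUM) procedure of Barigozzi et al. (2024). Their null limits are all derived by replacing the principal components with a rotation of the true factors. That step needs pervasive factors, $\sqrt T/N\to0$, and no redundant component.

These requirements are hard to verify. In the application of Barigozzi et al. (2024), $N=72$, $T=4312$, and three standard methods estimate the number of factors as 1, 5 and 7. The authors therefore run their procedure with every number from 1 to 7. The detected sets are approximately nested, and grow from two dates to eleven. If the later components are noise, can the additional dates be trusted?

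The usual argument cannot answer this question, because a redundant component has no population counterpart. Its weights are fitted to the noise in the very sample that is then scanned. Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao et al. (2026) treat estimation problems in which the effect of such components is, or can be made, negligible. The last paper assumes serially independent noise and lists serial dependence as open. Peng et al. (2024) construct a residual-based break test that tolerates redundant components when the true factors are pervasive. In the statistics considered here, by contrast, a redundant component contributes at first order.

Random matrix theory describes noise eigenvectors for independent observations (Bloemendal et al., 2016), and gives central limit theorems for their quadratic forms in Wigner matrices (Cipolloni et al., 2022). For dependent data, Steland (2020) treats projections that are fixed or learnt from a separate sample.

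This paper answers the question for Gaussian panels. The main finding is that any projection whose weights depend only on the sample covariance matrix behaves like a stationary series whose memory has length at most of order
$$\kappa=1+N/T .$$
There are three consequences.

1. If the bandwidth $m$ dominates $\kappa$, the standard null limits hold. Factors may be strong, weak or absent, eigenvalues may be tied, and $N$ has no lower bound. The statistics are asymptotically independent of the sample covariance matrix, so even an inconsistent estimator of the number of factors leaves the size unchanged (Theorem 1).
2. This condition is sharp up to a logarithmic factor. Beyond it, the leading component of a stationary short-memory panel can produce spurious breaks with probability tending to one (Theorem 3). Unlike the spurious factors of Onatski and Wang (2021), this requires no unit roots.
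3. When $N=O(T)$, adding components neither loses a change point nor creates a false one (Theorem 4).

The proofs use symmetry in place of perturbation theory. The Fourier phases of a periodic Gaussian series are uniform and independent of its sample covariance matrix, as in the surrogate data method of Prichard and Theiler (1994). Related resampling ideas appear in change point analysis in Hušková and Slabý (2001) and Kirch (2007). Two further steps are needed.

The first makes the series periodic, in total variation, without altering its sample covariance matrix. It builds on the orthogonal periodisation of Wickerhauser (1993); see Golubev et al. (2010) for periodic approximation in one dimension. The second shows that the periodogram of any covariance-based projection is regular on the frequency scale $1/\kappa$.

Section 2 sets out the model and the statistics, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

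**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the conjugate transpose and $\preceq$ for the semidefinite order. The $i$-th largest eigenvalue is $\lambda_i(\cdot)$, taken as zero if $i$ exceeds the dimension. $\mathrm{Vech}$ stacks the lower triangle of a matrix. Limits are as $T\to\infty$, and the model may depend on $T$.

## 2 MOSUM procedure with a working number of factors

### 2.1 Model

We observe $X_1,\dots,X_T\in\mathbb R^N$ with
$$X_t=A_jY_t\qquad\text{for }k_j<t\le k_{j+1},\quad 0\le j\le R,\tag{1}$$
where $k_0=0$ and $k_{R+1}=T$. The $A_j$ are deterministic $N\times p$ matrices and $\{Y_t\}$ is stationary. The null hypothesis is $\mathcal H_0:R=0$.

**Example 1.** The factor model $X_t=\Lambda_jf_t+e_t$ is (1) with $Y_t=(f_t^\top,e_t^\top)^\top$ and $A_j=[\Lambda_j,\ I_N]$. Nothing will be assumed about the size or rank of $\Lambda_j$.

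### 2.2 Methodology

Let $X$ be the $T\times N$ data matrix and $S=X^\top X$. For a working number $q$, form scores $\hat g_t=\hat W^\top X_t\in\mathbb R^q$, collected in $\hat G=X\hat W$. In the leading case, $\hat G$ is $\sqrt T$ times the first $q$ eigenvectors of $XX^\top$. Put
$$d=q(q+1)/2,\qquad Z_t=\mathrm{Vech}(\hat g_t\hat g_t^\top).$$

The weights use the whole sample. Scanning and studentisation use $I=\{L+1,\dots,T-L\}$, which has size $T_0=T-2L$. With $\bar Z$ the mean over $I$, the Bartlett estimator is
$$\hat V=\frac1{T_0}\sum_{s,t\in I}\Big(1-\frac{|s-t|}{m+1}\Big)_+(Z_s-\bar Z)(Z_t-\bar Z)^\top .$$
The MOSUM statistic with bandwidth $\gamma$ is
$$\mathcal T=\max_{L+\gamma\le k\le T-L-\gamma}\|\hat V^{-1/2}M(k)\|,\qquad M(k)=\frac1{\sqrt{2\gamma}}\Big(\sum_{t=k+1}^{k+\gamma}Z_t-\sum_{t=k-\gamma+1}^kZ_t\Big).$$
For fixed $s_0\in(0,1/2)$, the sup-LM statistic is
$$\mathcal L=\max_{s_0T_0\le k\le(1-s_0)T_0}\frac{T_0}{k(T_0-k)}\Big\|\hat V^{-1/2}\sum_{t=L+1}^{L+k}(Z_t-\bar Z)\Big\|^2 .$$
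With $L=0$, these are the statistics of Barigozzi et al. (2024) and Han and Inoue (2015).

## 3 Theoretical properties

### 3.1 Assumptions

The constants $c_0<\infty$ and $\epsilon\in(0,1/2)$ are arbitrary but fixed.

**Assumption 1.** *$\{Y_t\}$ is a centred stationary Gaussian process. Its autocovariances $\Gamma_k=\mathsf E(Y_{t+k}Y_t^\top)$ and spectral density $\Phi(\omega)=\sum_k\Gamma_ke^{-ik\omega}$ satisfy*
$$\Phi(\omega)\succeq c_0^{-1}I_p,\qquad\|\Phi(\omega)-\Phi(\omega')\|\le c_0|\omega-\omega'|,\qquad\|\Gamma_k\|\le c_0(1+|k|)^{-2}.$$

**Assumption 2.** *Each $A_j$ has rank $N$, and $p\le c_0N$.*

**Assumption 3.** *$q$ is fixed, $\hat W$ is a measurable function of $S$, and $\hat G^\top\hat G=TI_q$ almost surely.*

**Assumption 4.** *$N\le T^{3/2-\epsilon}$, $L\le T/4$ and $N^2/L^3\to0$.*

Assumption 1 holds, for instance, for a vector autoregression of order one with standard normal innovations whose coefficient matrix has norm bounded away from one. It allows lead–lag effects between the series. Since $A_j$ is otherwise unrestricted, $\mathrm{Cov}(X_t)$ may be any positive definite matrix.

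Assumption 3 covers any $q$ principal components, including those of the rescaled data. After normalisation, it also covers weighted and sparse principal components. Under Assumption 4 one may always take $L=o(T)$.

### 3.2 Asymptotic null distribution

Let
$$\mathsf a(x)=\sqrt{2\log x},\qquad\mathsf b_d(x)=2\log x+\tfrac d2\log\log x+\log\tfrac32-\log\Gamma(d/2).$$

**Theorem 1.** *Let Assumptions 1–4 and $\mathcal H_0$ hold, and let $m\le T^{1-\epsilon}$.*

*(a) If $\kappa/m\to0$, then $\mathcal L$ converges in distribution to $\sup_{s_0\le s\le1-s_0}\|\mathbb B(s)\|^2/\{s(1-s)\}$, where $\mathbb B$ is a standard $d$-dimensional Brownian bridge.*

*(b) If $\kappa T^\epsilon\le\gamma=o(T)$ and $\kappa\log^2(T/\gamma)/m\to0$, then for every $x$,*
$$\mathsf P\big(\mathsf a(T_0/\gamma)\,\mathcal T-\mathsf b_d(T_0/\gamma)\le x\big)\to\exp(-2e^{-x}).$$

*(c) Let $q$ be replaced by a function $\hat q(S)$ bounded by a fixed constant, and use the critical values for $\hat q$. Under the respective conditions, each test has asymptotic size equal to its nominal level.*

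Part (c) applies to information criteria and eigenvalue ratios, whether or not they converge. The condition in (a) says that $m\to\infty$ and $N=o(mT)$. With the choice $m=\lfloor T^{1/4}\rfloor$ of Barigozzi et al. (2024), it reads $N=o(T^{5/4})$.

The constant $\log(3/2)$ agrees with Kirch and Reckruehm (2024). Barigozzi et al. (2024) state $\log(1/2)$, which corresponds to the Wiener increment $\mathbb W(t+1)-\mathbb W(t-1)$. The moving sum corresponds instead to $\mathbb W(t+1)-2\mathbb W(t)+\mathbb W(t-1)$, whose correlation at a small lag $h$ is $1-3|h|/2$.

Theorem 1 follows from an approximation that also covers scans over many bandwidths at once. Say that a sequence $a=(a_t)$ supported on $I$ has *scale* $\gamma$ if
$$\sum_ta_t^2\le1,\qquad\sum_t|a_{t+1}-a_t|\le c_0\gamma^{-1/2}.$$
Let $\mathcal K$ be a deterministic family of at most $T^{c_0}$ such sequences, each summing to zero. Given constants $\pi_a$ and independent $\varepsilon_t\sim\mathcal N(0,I_d)$, put
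$$\mathcal S=\max_{a\in\mathcal K}\Big\{\Big\|V^{-1/2}\sum_ta_tZ_t\Big\|-\pi_a\Big\},\qquad\mathcal S^\circ=\max_{a\in\mathcal K}\Big\{\Big\|\sum_ta_t\varepsilon_t\Big\|-\pi_a\Big\},$$
where $V$ is the random matrix defined in (A.9).

**Proposition 2.** *Under Assumptions 1–4 and $\mathcal H_0$, $V$ is positive definite with probability tending to one, and the following hold for some $c>0$.*

*(a) If $\kappa T^\epsilon\le\gamma\le T$, then uniformly in $x$ and in events $\mathcal E\in\sigma(S)$,*
$$\mathsf P(\mathcal S^\circ\le x-T^{-c})\mathsf P(\mathcal E)-o(1)\le\mathsf P(\{\mathcal S\le x\}\cap\mathcal E)\le\mathsf P(\mathcal S^\circ\le x+T^{-c})\mathsf P(\mathcal E)+o(1).$$

*(b) If $\kappa\le m\le T^{1-\epsilon}$, then $\|V^{-1/2}\hat VV^{-1/2}-I_d\|=O_P\big(\sqrt{\kappa/m}+T^{-c}\big)$.*

The matrix $V$ plays the role of a long-run variance. It need not converge, and it can diverge even though the spectral density of the data is bounded. This is the source of the next result.

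### 3.3 Spurious change points

**Theorem 3.** *Let Assumption 4 hold, let $m\ge1$ and $q=1$, and let $\hat g_t$ be the leading principal component. Let the $N$ series be independent, centred, stationary and Gaussian with a common spectral density $\varphi$. Consider either of two cases.*

*(a) $N/(mT\log^2T)\to\infty$, and $\varphi(\omega)=2\pi-(|\omega|-\delta)_+$ on $[-\pi,\pi]$, where $m\delta\to0$ and $\kappa\delta/\log^2T\to\infty$.*

*(b) $N/(m^3T)\to\infty$, and each series is AR(1) with a fixed coefficient in $(0,1)$.*

*Then Assumptions 1–3 and $\mathcal H_0$ hold, but $\mathcal L\to\infty$ in probability. If $\kappa T^\epsilon\le\gamma=o(T)$, then also $\mathcal T/\sqrt{\log(T/\gamma)}\to\infty$ in probability. Both tests therefore reject with probability tending to one.*

Theorems 1 and 3(a) locate the boundary of uniform validity at $N\asymp mT$, up to logarithmic factors. A bandwidth rule that depends on $T$ alone is thus unsafe for wide panels.

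### 3.4 Consistency in multiple change point estimation

As in the consistency theorem of Barigozzi et al. (2024), we use a fixed weighting matrix and an inflated threshold $D_T$. Compute $M(k)$ from the first $q$ principal components for $2\gamma\le k\le T-2\gamma$. Record a maximiser of $\|M(k)\|$ if the maximum exceeds $D_T$, delete all points within distance $4\gamma$ of it, and repeat. Denote the ordered output by $\hat k_1<\dots<\hat k_{\hat R}$. Write $\Sigma_j=A_j\Gamma_0A_j^\top$ and $\bar\Sigma=\mathsf E(S)/T$.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $R$ fixed, $\min_j(k_{j+1}-k_j)\ge T/c_0$ and $N=O(T)$. Suppose that $T^\epsilon\le\gamma=o(T)$, $N^2/\gamma^3\to0$ and $D_T/\sqrt{\log T}\to\infty$. Fix any $q\le N$.*

*(a) With probability tending to one, every scanned $k$ with $\|M(k)\|>D_T$ lies within $2\gamma$ of a change point.*

*(b) Suppose that for each $1\le j\le R$ there is a deterministic unit vector $u_j$ such that*
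$$\frac{\sqrt\gamma\,\rho_j}{D_T+\sqrt{T\lambda_{q+1}(\bar\Sigma)}/s_j}\to\infty,\tag{2}$$
*where $s_j^2=u_j^\top\bar\Sigma u_j$ and $\rho_j=|u_j^\top(\Sigma_j-\Sigma_{j-1})u_j|/s_j^2$. Then*
$$\mathsf P\big(\hat R=R,\ \max_j|\hat k_j-k_j|\le2\gamma\big)\to1 .$$

Since $\|M(k)\|$ is nondecreasing in $q$, part (a) implies that, with probability tending to one, the sets of change points detected with successive $q$ are nested and contain no false discovery.

In Example 1 with $r$ pseudo factors, $\lambda_{q+1}(\bar\Sigma)=O(1)$ for all $q\ge r$. If $D_T=o(\sqrt\gamma)$, a change of fixed relative size is then found whenever the variance $s_j^2$ in the affected direction dominates $T/\gamma$. Pervasiveness is not required.

## 4 Conclusions

For Gaussian panels, the validity of break tests based on principal components does not depend on the components estimating anything. It depends on whether the long-run variance estimator spans the memory that fitting the weights can create, and that memory can be of order $N/T$ up to logarithms.

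The results do not contain those of Barigozzi et al. (2024), who allow non-Gaussian data and obtain finer localisation rates under a correctly specified model. Gaussianity and a known zero mean are used in the proofs. Removing them, closing the logarithmic gap and treating $N\ge T^{3/2}$ remain open.

Trimming cannot be dropped at this level of generality. Take $X_t=(U_t^\top,(U_{t-1}+U'_t)^\top)^\top$ for independent standard white noises $U_t,U'_t$, and let $N/T\to\infty$. The normalised $T\times T$ cross-product of the two halves of $X$ approaches the shift matrix in norm. Its last singular vectors yield scores that satisfy Assumption 3 and concentrate on an end point of the sample. Whether the leading principal components themselves need trimming is not settled here.

## Appendix A Proofs

The constants $c,C>0$ may change between lines. "With high probability" means with probability at least $1-T^{-K}$ for any prescribed $K$, the constants depending on $K$. We use throughout that $p\le C\kappa T$ and $\kappa\le2T^{1/2-\epsilon}$, together with four standard facts.

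**(F1)** If $\zeta$ is centred Gaussian with covariance of bounded norm, then $\zeta^\top A\zeta$ is within $C(\|A\|_F\sqrt x+\|A\|x)$ of its mean with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

**(F2)** For $Q=\mathcal N(0,\Sigma)$, we have $\mathrm{KL}(\nu\,\|\,Q)\le\frac12\|\Sigma\|\int\|\nabla\log(d\nu/dQ)\|^2d\nu$ (Gross, 1975).

**(F3)** A polynomial $P$ of degree at most four in independent uniform points of the unit circle and their conjugates satisfies $\|P\|_{L^s}\le(s-1)^2\|P\|_{L^2}$ for $s\ge2$ (Weissler, 1980). Hence the expected largest modulus of polynomially many such $P$ is at most $C\log^2T\max\|P\|_{L^2}$.

**(F4)** Suppose a function of one or two independent uniform permutations of at most $b$ objects changes by at most $\mu$ under a transposition. Then it is within $C\mu\sqrt{bx}$ of its mean with probability at least $1-2e^{-x}$ (Maurey, 1979).

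### A.1 Preliminary lemmas

We work on one stationary segment, relabelled $1,\dots,T$. Further observations may lie outside it, which is needed only for Theorem 4. On the segment, $\hat g_t=W^\top Y_t$, where $W=A^\top\hat W$ and $A$ is the segment's matrix in (1).

Choose $\ell\in\{L-1,L\}$ so that $n=T-\ell$ is even. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$, and set
$$w(x)=\sin\chi(x/\ell)\,\cos\chi((x-n)/\ell).$$
Then $w(x)^2+w(x+n)^2=1$ on $[0,n]$. For $1\le t\le\ell$ define
$$Y^c_t=w(t)Y_t-w(t+n)Y_{t+n},\qquad Y^r_t=w(t+n)Y_t+w(t)Y_{t+n},$$
and put $Y_t^c=Y_t$ for $\ell<t\le n$. This *folding* is an orthogonal transformation of the time index.

Let $\Xi$ consist of $\sum_tY_t^rY_t^{r\top}$ and the $Y_t$ outside the segment. Put $\mathcal F=\sigma(Y^c,\Xi)$.

Index frequencies by $\mathcal J=\{\pm\frac12,\dots,\pm\frac{n-1}2\}$, read modulo $n$. Put $\omega_j=2\pi j/n$, $\Phi_j=\Phi(\omega_j)$ and
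$$\phi_j(t)=n^{-1/2}w(t)e^{i\omega_jt},\qquad\psi_j(t)=w'(t)e^{i\omega_jt}.$$
The identity for $w$ and its derivative show that the $\phi_j$ are orthonormal and orthogonal to every $\psi_k$. Writing $\phi^*Y=\sum_t\overline{\phi(t)}Y_t$, let
$$J_j=\phi_j^*Y=n^{-1/2}\sum_{t=1}^ne^{-i\omega_jt}Y_t^c,\qquad z_j=W^\top J_j .$$
Two properties are used repeatedly:

- $S$ and $W$ are functions of $\sum_jJ_jJ_j^*$ and $\Xi$.
- The series $y_t=n^{-1/2}\sum_jz_je^{i\omega_jt}$ equals $\hat g_t$ on $I$.

Let $\mathsf Q$ be the following law of the sample. The $J_j$, $j>0$, are independent circular complex Gaussian vectors with covariances $\Phi_j$. They are independent of $Y^r$ and the outside observations, which keep their joint law.

**Lemma A.1.** *We have $\sup_{\mathcal E\in\mathcal F}|\mathsf P(\mathcal E)-\mathsf Q(\mathcal E)|^2\le C(p/L^2+p^2/L^3)\to0$.*

*Proof.* Let $\Sigma$ be the covariance of the whole stacked sample $Y$. Its spectrum lies in $[c,C]$. Put $\tilde Y=\Sigma^{-1}Y$, extended by zero, so that $Y_t=\sum_s\Gamma_{t-s}\tilde Y_s$ at observed times.

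The gradient of the log-density of $Y^c$ given $\Xi$ is $-\mathsf E(\tilde Y^c|\mathcal F)$. Apply (F2) conditionally on $\Xi$, followed by Pinsker's inequality. The square in the statement is then at most
$$C\sum_j\mathsf E\big\|\mathsf E(\phi_j^*Y-\Phi_j\phi_j^*\tilde Y\,|\,\mathcal F)\big\|^2 .\tag{A.1}$$

*Step 1: expansion.* We have
$$\phi_j^*Y-\Phi_j\phi_j^*\tilde Y=n^{-1/2}\sum_{s,k}\{w(s+k)-w(s)\}\Gamma_ke^{-i\omega_j(s+k)}\tilde Y_s .$$
Write the braces as $(1-|k|/L)_+kw'(s)+\varrho(s,k)$. Then $\sum_s\varrho(s,k)^2$ is at most $Ck^4/L^3$ for $|k|\le L$, and at most $C|k|$ otherwise.

Split the lags $k$ into blocks of $n$ consecutive integers and apply Parseval's identity in $j$ to each block. Since $\|\Gamma_k\|_F^2\le Cp(1+|k|)^{-4}$, the central block contributes at most $Cp/L^2$, and the $i$-th block on either side at most $Cp/(n^2i^3)$. By Minkowski's inequality, $\varrho$ contributes at most $Cp/L^2$ to (A.1).

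The remaining term is $n^{-1/2}\dot\Phi_j\psi_j^*\tilde Y$, where $\dot\Phi_j$ is a Fejér mean of $i\Phi'$ and has norm at most $c_0$. Write
$$\psi_j^*Y-\Phi_j\psi_j^*\tilde Y=\sum_sK_j(s)\tilde Y_s .$$
The Fourier transform of $K_j$ is that of $\bar\psi_j$ multiplied by $\Phi(\omega)-\Phi_j$. The Lipschitz condition and Parseval's identity give
$$\sum_s\|K_j(s)\|_F^2\le Cp\sum_t\{w'(t+1)-w'(t)\}^2\le Cp/L^3.\tag{A.2}$$
With $\mu_j=\mathsf E(\psi_j^*Y|\mathcal F)$, (A.1) is therefore at most $Cp/L^2+Cn^{-1}\sum_j\mathsf E\|\mu_j\|^2$.

*Step 2: the conditional means.* Note that $\|\psi_j\|^2\asymp1/L$, so always $\mathsf E\|\mu_j\|^2\le Cp/L$. Summation by parts gives $|\psi_j^*\bar\psi_j|\le CL^{-2}/|\sin\omega_j|$. Hence $|\psi_j^*\bar\psi_j|\le\|\psi_j\|^2/2$ except for $O(n/L)$ indices, which contribute at most $Cp/L^2$.

For any other $j$, drop the subscript and let $\Omega=i(\psi\psi^*-\bar\psi\psi^\top)$. This real antisymmetric matrix acts on the time index and annihilates every $\phi_k$. Thus $Y\mapsto e^{\theta\Omega}Y$ preserves $Y^c$ and $\Xi$. Change variables by this map and differentiate the Gaussian density at $\theta=0$. This gives
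$$\mathsf E(\psi^*\Omega Y|\mathcal F)=\mathsf E(\varsigma\,\psi^*Y|\mathcal F),\qquad\varsigma=\langle\tilde Y,\Omega Y\rangle=2\,\mathrm{Re}\{i(\psi^*\tilde Y)^*(\psi^*Y)\}.$$
The left side equals $i\{\|\psi\|^2\mu-(\psi^*\bar\psi)\bar\mu\}$, whose norm is at least $\|\psi\|^2\|\mu\|/2$.

Since $\Phi_j$ is Hermitian, $\psi^*Y$ may be replaced in $\varsigma$ by $\sum_sK_j(s)\tilde Y_s$. Also $\mathsf E\varsigma=p\,\mathrm{tr}\,\Omega=0$. So (A.2) gives $\mathsf E\varsigma^2\le Cp/L^4$. By Jensen's inequality and the equivalence of moments of Gaussian polynomials,
$$\mathsf E\|\mu\|^2\le CL^2\cdot\frac pL\cdot\frac p{L^4}=\frac{Cp^2}{L^3}.\qquad\square$$

All statistics in Proposition 2 are $\mathcal F$-measurable. **From here to the end of Section A.4 we work under $\mathsf Q$.**

An *interval* is a set $F$ of consecutive frequencies of one sign. Put $P_F=|F|^{-1}\sum_{j\in F}z_jz_j^*$. A pair of intervals $F,F'$ is *admissible* if $F'\cap(F\cup-F)=\emptyset$ and their sizes $b,b'$ are at least $\log^3T$ and within a factor four of each other.

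Let $\delta_{FF'}$ be the diameter on the circle of $\{\omega_j:j\in F\cup F'\}$. For $u\in\mathbb C^F$ and $u'\in\mathbb C^{F'}$, define
$$\sigma(u,u')=\sum_{k\in F,\,j\in F'}\bar u_ku'_j\,J_j^*(\Phi_j^{-1}-\Phi_k^{-1})J_k .$$
Let $\bar\sigma_{FF'}$ be the supremum of $|\sigma(u,u')|$ over unit vectors $u\in\mathcal Z_F$ and $u'\in\mathcal Z_{F'}$, where $\mathcal Z_F=\{(v^*z_j)_{j\in F}:v\in\mathbb C^q\}$. An empty supremum is zero.

**Lemma A.2.** *With high probability, for all admissible pairs and all $v\in\mathbb C^q$, the numbers $x=v^*P_Fv$ and $x'=v^*P_{F'}v$ satisfy*
$$|x-x'|\le\eta_{FF'}\sqrt{xx'}+\frac{C\log T}{\sqrt b}(x+x'),\qquad\eta_{FF'}=\frac Cb\big(\bar\sigma_{FF'}+\delta_{FF'}\sqrt p\log T\big).\tag{A.3}$$

*Proof.* By a union bound it suffices to treat one pair. Write $\delta=\delta_{FF'}$. Condition on $\Xi$ and on the coefficients outside $\pm(F\cup F')$. The vector $J=(J_j)_{j\in F\cup F'}$ has density proportional to $e^{-\mathcal H(J)}$, where $\mathcal H(J)=\sum J_j^*\Phi_j^{-1}J_j$.

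Unitary matrices acting on the frequency index preserve $\sum J_jJ_j^*$, and hence $W$. For unit vectors $u,u'$ supported on $F,F'$, let $\Omega=u'u^*-uu'^*$. Then $e^{\theta\Omega}u=u\cos\theta+u'\sin\theta$, and
$$\partial_\theta\mathcal H(e^{\theta\Omega}J)\big|_{\theta=0}=2\,\mathrm{Re}\,\sigma(u,u').\tag{A.4}$$

*Step 1: curvature.* We claim that, with high probability,
$$\sup_{u,u',\theta}|\partial_\theta^2\mathcal H(e^{\theta\Omega}J)|\le M_0:=C(p\delta^2+b\log T).\tag{A.5}$$
Let $\Phi_\circ$ be one of the $\Phi_j$ and put $\Delta=\mathrm{diag}(\Phi_j^{-1}-\Phi_\circ^{-1})$. The second derivative is $J^*\Upsilon J$, where $\Upsilon=e^{-\theta\Omega}[[\Delta,\Omega],\Omega]e^{\theta\Omega}$ has norm at most $C\delta$ and rank at most $6p$.

As $\Omega$ commutes with $I\otimes\Phi_\circ$, we have $\mathrm{tr}\{\Upsilon(I\otimes\Phi_\circ)\}=0$. The mean of $J^*\Upsilon J$ is therefore $O(p\delta^2)$. Apply (F1) with $x=Cb\log T$ on a $T^{-10}$-net of the parameters $(u,u',\theta)$. The bound extends off the net because $\|J\|^2\le T^3$ with high probability. This proves (A.5).

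*Step 2: the law of an angle.* Let $v$ be a unitarily invariant function of $J$. The vector $\zeta=(v^*z_j)_{j\in F\cup F'}$ is equivariant. On $\{\zeta\ne0\}$ write
$$\zeta=\|\zeta\|(u\cos\vartheta+u'\sin\vartheta),\qquad\vartheta\in(0,\pi/2),\qquad J^0=e^{-\vartheta\Omega}J .$$

Suppose first that all the $\Phi_j$ equal $\Phi_\circ$. The law of $J$ is then unitarily invariant. Given the orbit of $J$, the direction of $\zeta$ is uniform, so $\vartheta$ is independent of $(u,u')$ with density proportional to $\cos^{2b-1}\vartheta\,\sin^{2b'-1}\vartheta$. Given also $(u,u',\vartheta)$, $J^0$ is uniform on the part of the orbit where $\zeta$ has direction $u$. This law does not involve $\vartheta$, so $\vartheta$ is independent of $(u,u',J^0)$.

Now reweight by the true density. Given $(u,u',J^0)$, $\vartheta$ has density proportional to $e^{-\Psi}$, where
$$\Psi(\vartheta)=\mathcal H(e^{\vartheta\Omega}J^0)-(2b-1)\log\cos\vartheta-(2b'-1)\log\sin\vartheta .$$

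*Step 3: the derivative of $\Psi$.* Consider values of $(u,u',J^0)$ for which the first term has second derivative bounded by $M_0$. By (A.5), they have high probability.

Where the distance of $\vartheta$ from $\{0,\pi/2\}$ lies in $[\rho/2,3\rho]$, we have $|\Psi''|\le M_\rho:=M_0+Cb/\rho^2$. Let $\lambda=C\sqrt{\log T}$, so that $\lambda/\sqrt{M_\rho}\le\rho/2$. Suppose the distance lies in $[\rho,2\rho)$ and $|\Psi'(\vartheta)|\ge\lambda\sqrt{M_\rho}$. A downhill shift of length $\lambda/\sqrt{M_\rho}$ then lowers $\Psi$ by at least $\lambda^2/2$.

Such $\vartheta$ therefore have probability at most $2e^{-\lambda^2/2}$ times that of the range $[\rho/2,3\rho]$. Summing over dyadic $\rho$ gives, with high probability,
$$|\Psi'(\vartheta)|\le C\log T\Big(\delta\sqrt p+\frac{\sqrt b}{\sin\vartheta\cos\vartheta}\Big).$$
We have $bx=\|\zeta\|^2\cos^2\vartheta$ and $b'x'=\|\zeta\|^2\sin^2\vartheta$. So (A.4) yields
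$$\sqrt{bb'xx'}\,\{\Psi'(\vartheta)-2\,\mathrm{Re}\,\sigma(u,u')\}=2bb'(x'-x)+bx-b'x' .$$
The last two displays prove (A.3) for this $v$.

*Step 4: all $v$.* Apply the result to $v=(bP_F+b'P_{F'})^{-1/2}v_0$, using a generalised inverse, with $v_0$ in a fixed $T^{-10}$-net of the unit sphere of $\mathbb C^q$. These $v$ are invariant, and their $\zeta$ approximate every attainable unit $\zeta$ within $T^{-10}$. On the unit ball both sides of (A.3) are $T^5$-Lipschitz in $\zeta$, and on the unit sphere the right side is at least $T^{-2}$. Enlarging $C$ and using homogeneity completes the proof. $\square$

Let $H=\lfloor c_1T/\kappa\rfloor$ for a small constant $c_1$. Partition the positive frequencies into *coarse cells* with sizes in $[H,2H]$. Subdivide these into *fine cells* with sizes in $[b_0,2b_0]$, where $b_0=\lfloor T^{1/6}\rfloor$. Reflect both partitions to the negative frequencies.

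Let $D_{FF'}$ be the cyclic distance between two coarse cells, counted in cells. For a complex symmetric $q\times q$ matrix $B$, write
$$\langle P,P'\rangle_B=\mathrm{tr}(PBP'B^*).$$
On positive semidefinite matrices this is nonnegative and monotone in each argument.

**Lemma A.3.** *For small enough $c_1$, the following hold with high probability.*

*(a) If intervals $F,F'$ have at least $b\ge\log^3T$ elements each and lie in a common arc of $D\le10H$ frequencies, then*
$$P_{F'}\preceq\big(1+C\sqrt{\kappa D/T}+C\log T/\sqrt b\big)P_F .$$

*(b) For every $B$, with sums over coarse cells,*
$$\sum_{F,F'}\frac{\langle P_F,P_{F'}\rangle_B}{(1+D_{FF'})^2}\le C\sum_F\langle P_F,P_F\rangle_B .$$

*Proof.* Consider any family $\mathcal C$ of at most $b$ disjoint intervals with sizes in $[b,4b]$, where $b\ge\log^3T$. We first show that, with high probability and simultaneously for all such families,
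$$\sum_{F,F'\in\mathcal C\ \text{admissible}}\bar\sigma_{FF'}^2/\delta_{FF'}^2\le C\kappa Tb|\mathcal C| .\tag{A.6}$$

Fix arrays with $\sum|\alpha_{FF'}|^2\le1$, $\max_F\|u_F\|\le1$ and $\max_F\|u'_F\|\le1$. Then
$$\mathrm{Re}\sum\alpha_{FF'}\,\sigma(u_F,u'_{F'})/\delta_{FF'}$$
is a centred Gaussian quadratic form. The squared operator norms of its $p\times p$ blocks have a bounded sum. Its matrix thus has operator norm at most $C$ and Frobenius norm at most $C\sqrt p$.

The form is real-trilinear in the three arrays. Its supremum is therefore at most twice its maximum over $1/6$-nets of the three unit balls, whose product has at most $e^{Cb|\mathcal C|}$ points. Since $b|\mathcal C|\le T$, (F1) bounds the supremum by $C\sqrt{\kappa Tb|\mathcal C|}$ outside an event of probability $e^{-b|\mathcal C|}$. There are at most $T^{2|\mathcal C|}$ families of each size, so a union bound applies. Maximise over $\alpha$, and let $u_F,u'_F$ run through orthonormal bases of the spaces $\mathcal Z_F$, which have dimension at most $q$. This gives (A.6).

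(a) Take an admissible pair with sizes of order $s$ in an arc of $O(s)$ frequencies. By (A.3) and (A.6),
$$|x-x'|\le C\big(\sqrt{\kappa s/T}+\log T/\sqrt s\big)(x+x').$$
Starting from each of $F$ and $F'$, pass repeatedly to an adjacent interval of the same sign and twice the size, until the size lies in $[D,2D)$. Join the two end intervals through a nearby interval of size $D$ that is disjoint from both and from their reflections. For small $c_1$ there is room for these choices, and each coefficient above is at most $1/2$. Multiplying the comparisons and summing the two geometric series proves (a).

(b) Let $s_F=\langle P_F,P_F\rangle_B$. For $F'\ne\pm F$, (A.3) bounds each of $P_F,P_{F'}$ by $C(1+\eta_{FF'}^2)$ times the other. Hence
$$\langle P_F,P_{F'}\rangle_B\le C(1+\eta_{FF'}^2)\min(s_F,s_{F'}).\tag{A.7}$$
There are $O(\kappa)=o(H)$ coarse cells, and $\delta_{FF'}\le CD_{FF'}/\kappa$. So for every set $\mathcal C$ of coarse cells, (A.6) gives
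$$\sum_{F,F'\in\mathcal C,\,F'\ne\pm F}\frac{1+\eta_{FF'}^2}{D_{FF'}^2}\le C|\mathcal C|+\frac C{T^2}\big(\kappa TH|\mathcal C|+|\mathcal C|^2p\log^2T\big)\le C|\mathcal C| .\tag{A.8}$$
Take $\mathcal C=\{F:s_F>t\}$ in (A.8) and integrate over $t>0$. With (A.7), this bounds the terms with $F'\ne\pm F$.

The terms with $F'=F$ are immediate. For $F'=-F$, part (a) lets us replace $F'$, at the cost of a constant, by a neighbouring cell other than $F$. $\square$

Summing over fine cells $G$, define
$$V(B)=\frac2n\sum_G|G|\,\langle P_G,P_G\rangle_B,\qquad\beta^\top V\beta=V(B)\ \text{ when }\ \beta^\top\mathrm{Vech}(yy^\top)\equiv y^\top By ,\tag{A.9}$$
where $\beta$ and $B$ are real in the second relation. For complex symmetric $B$, put
$$x_{jk}=z_j^*Bz_k,\qquad v_h=\frac2n\sum_j|x_{j,j+h}|^2 .$$

**Lemma A.4.** *With high probability $V$ is positive definite and, for all $B$ with $V(B)=1$:*

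*(a) $|x_{jk}|^2\le C\kappa\log^6T$ whenever $|j-k|\le H$;*

*(b) $\sum_{H<|h|\le n/2}v_h/h^2\le C\kappa/T$;*

*(c) $|v_h-1|\le C\sqrt{\kappa|h|/T}+T^{-1/13}$ for $1\le|h|\le H$.*

*Proof.* If $X$ had independent standard normal entries, the column space of $\hat G$ would be uniformly distributed, and its fold $(y_t)$ would have rank $q$ almost surely. The law of $X$ under $\mathsf Q$ is equivalent to that law. So $\sum_G|G|P_G=\sum_{t\le n}y_ty_t^\top$ is positive definite. By Lemma A.3(a) all the $P_G$ have the same kernel, which must be trivial. Hence $V$ is positive definite.

Lemma A.3(a) also gives $\sum_Fs_F\le C\kappa V(B)$. Applied to an interval of about $\log^3T$ frequencies containing $j$, it gives
$$z_jz_j^*\preceq C\log^3T\;P_F$$
for the coarse or fine cell $F$ containing $j$. Since $|x_{jk}|^2=\langle z_jz_j^*,z_kz_k^*\rangle_B$ and neighbouring cells are comparable, (a) follows.

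For (b), group $j$ and $j+h$ by coarse cells. The sum is at most $C/n$ times the left side of Lemma A.3(b), and hence at most $C\kappa/T$.

For (c), both $v_h$ and $V(B)$ are Hermitian forms in $B$. By polarisation it suffices to treat finitely many $B$ chosen as functions of $V$. Fix $h$ and fine cells $G,G'$ with $G'\ne-G$. Let $\nu$ be the number of $j\in G$ with $j+h\in G'$, and let $\mu=\max_{j\in G,k\in G'}|x_{jk}|^2$.

Suppose temporarily that $\Phi_j$ is constant on each of the two cells. Permutations within either cell then preserve the law, as well as $W,V,B$ and $\mu$. Over these permutations, the sum of the $\nu$ terms $|x_{j,j+h}|^2$ has mean $\nu\langle P_G,P_{G'}\rangle_B+O(\mu)$. By (F4), with high probability,
$$\Big|\sum_{j\in G,\,j+h\in G'}|x_{j,j+h}|^2-\nu\langle P_G,P_{G'}\rangle_B\Big|\le C\mu\sqrt{b_0\log T}.\tag{A.10}$$
The likelihood ratio of $\mathsf Q$ to this temporary law has second moment at most $\exp(Cpb_0^3/T^2)\le C$. By the Cauchy–Schwarz inequality, (A.10) also holds with high probability under $\mathsf Q$.

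Now $\mu\le C\log^6T\,\langle P_G,P_{G'}\rangle_B$, and for each $G$ at most three cells $G'$ have $\nu>0$. By Lemma A.3(a), replacing $P_{G'}$ by $P_G$ costs a relative error of order $\sqrt{\kappa(|h|+b_0)/T}+\log T/\sqrt{b_0}$. The excluded pairs $G'=-G$ involve $O(b_0)$ indices, which contribute $O(b_0\kappa\log^6T/T)$ to $v_h$ and to $V(B)$. Summing (A.10) over cells proves (c). $\square$

### A.2 Proof of Proposition 2

Replace $J_j$ by $e_jJ_j$, where $e_j=e^{i\theta_j}$, $j>0$, are independent uniform phases and $e_{-j}=\bar e_j$. This preserves $\mathsf Q$, $S$, $W$ and $V$. Condition on the original sample, restricted to the event of Lemma A.4, and write $\mathsf E^*$ for expectation over the phases.

For real symmetric $B$ with $V(B)=1$,
$$y_t^\top By_t=\frac1n\sum_{j,k}x_{jk}\bar e_je_k\,e^{2\pi i(k-j)t/n}=\text{const}+\xi_t+\xi'_t .$$
The constant collects the terms with $k=j$. The series $\xi_t$ collects those with $1\le|k-j|\le H$ and $k\ne-j$, and $\xi'_t$ collects the rest. The only index pairs giving the same nonconstant monomial are $(j,k)$ and $(-k,-j)$, and $x_{-k,-j}=x_{jk}$.

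*Second moments.* Let $a$ have scale $\gamma\in[\kappa,T]$, and put $\hat a_h=n^{-1}\sum_ta_te^{2\pi iht/n}$. Parseval's identity and summation by parts give
$$n\sum_h|\hat a_h|^2\le1,\qquad|\hat a_h|\le\frac C{\sqrt\gamma\,|h|}\quad(1\le|h|\le n/2).$$
Write $\xi(a)=\sum_ta_t\xi_t$, and similarly $\xi'(a)$. Lemma A.4(a) and (b) give
$$\mathsf E^*\xi'(a)^2\le C\kappa/\gamma+T^{-1/2}.\tag{A.11}$$

Splitting at $|h|=T/\gamma$ shows that $n\sum_h|\hat a_h|^2\sqrt{\kappa|h|/T}\le C\sqrt{\kappa/\gamma}$. Also $n\sum_{|h|>H}|\hat a_h|^2\le C\kappa/\gamma$. Take a second pair $(\tilde a,\tilde B)$, and let $v_h(\cdot,\cdot)$ and $V(\cdot,\cdot)$ denote the polarised forms. Lemma A.4 yields
$$\begin{aligned}\mathsf E^*\xi(a)\tilde\xi(\tilde a)&=n\sum_{1\le|h|\le H}\hat a_h\overline{\hat{\tilde a}_h}\,v_h(B,\tilde B)+O(T^{-1/2})\\&=V(B,\tilde B)\Big(\sum_ta_t\tilde a_t-n\hat a_0\hat{\tilde a}_0\Big)+O\big(\sqrt{\kappa/\gamma}+T^{-1/13}\big).\end{aligned}\tag{A.12}$$

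*Proof of (a).* Write $\xi(a)=\sum_{j,k}\Theta_{jk}e_je_k$. The matrix $\Theta$ is symmetric and vanishes for $k=\pm j$, and its nonzero entries are $\hat a_{j+k}x_{-j,k}$. By (A.12), $\|\Theta\|_F\le C$. Bounding row sums with Lemma A.4(a) gives
$$\|\Theta\|\le C\sqrt{\kappa/\gamma}\,\log^4T .$$

The Laplacian in the angles $\theta_j$ maps $\xi(a)$ to $-2\xi(a)$. For any finite vector $(\xi_i)$ of such variables and any smooth $f$, integration by parts therefore gives
$$\mathsf E^*\{\xi_if(\xi)\}=\sum_{i'}\mathsf E^*\{\tau_{ii'}\,\partial_{i'}f(\xi)\},\qquad\tau_{ii'}=\tfrac12\langle\nabla_\theta\xi_i,\nabla_\theta\xi_{i'}\rangle.\tag{A.13}$$
If $\Theta,\tilde\Theta$ are the two coefficient matrices, then
$$\tau_{ii'}=2\sum_l(\Theta e)_l(\tilde\Theta e)_{-l}-2\sum_le_l^2(\Theta e)_l(\tilde\Theta e)_l .$$

The first sum is a quadratic form whose matrix has Frobenius norm at most $\|\Theta\|\|\tilde\Theta\|_F$. By orthogonality of monomials, the second has second moment at most $C\sum_l\|\Theta_{l\cdot}\|^2\|\tilde\Theta_{l\cdot}\|^2$. So $\tau_{ii'}$ has variance at most $C(\kappa/\gamma)\log^8T$, and its mean is the covariance (A.12).

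Let $i=(a,u)$ range over $\mathcal K$ and a $T^{-1}$-net of the unit sphere in $\mathbb R^d$, with $B$ corresponding to $\beta=V^{-1/2}u$. Put $\xi_i^\circ=\sum_ta_tu^\top\varepsilon_t$. Since $\gamma\ge\kappa T^\epsilon$, (F3), (A.11) and (A.12) give, for some $c_2>0$,
$$\mathsf E^*\max_{i,i'}|\tau_{ii'}-\mathrm{Cov}(\xi^\circ_i,\xi^\circ_{i'})|+\mathsf E^*\max_i|\xi'_i|\le T^{-c_2}.$$

We finish with the smooth-maximum interpolation of Chernozhukov et al. (2013) and Koike (2019). Differentiating $\mathsf E^*f(\sqrt s\,\xi+\sqrt{1-s}\,\xi^\circ)$ in $s$ and using (A.13) gives
$$|\mathsf E^*f(\xi)-\mathsf Ef(\xi^\circ)|\le\tfrac12T^{-c_2}\sup\sum_{i,i'}|\partial_i\partial_{i'}f| .$$
Let $\rho=T^{-c_2/3}$ and $\lambda=C\rho^{-1}\log T$. The function $\lambda^{-1}\log\sum_ie^{\lambda(\xi_i-\pi_a)}$ is within $\rho$ of $\max_i(\xi_i-\pi_a)$. Let $f$ be its composition with a smooth step of width $\rho$. Then $\sum|\partial_i\partial_{i'}f|\le C\rho^{-2}\log T$, so the bound tends to zero uniformly in the location of the step.

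The terms $\xi'_i$ are uniformly $o_P(\rho)$. By (F3), replacing norms by maxima over the net costs $O_P(T^{-1}\log^2T)$. This proves the comparison conditionally on the original sample. As $S$ is fixed by that conditioning, integrating over $\mathcal E$ and applying Lemma A.1 proves (a).

*Proof of (b).* Define a seminorm on sequences by
$$[\xi]^2=\xi^\top K\xi=\frac1{T_0}\sum_u\xi(a^{(u)})^2,\qquad a^{(u)}=\frac{\mathbb 1_{[u,u+m]\cap I}}{\sqrt{m+1}} .$$
Then $\beta^\top\hat V\beta=[\xi+\xi'-\bar\xi]^2$, where $\bar\xi$ is the mean of $\xi+\xi'$ over $I$. Also $\|K\|_F^2\le Cm/T$. The $a^{(u)}$ have scale $m$, and $T_0^{-1/2}\mathbb 1_I$ has scale $T$. So (A.11) and (A.12) give
$$\mathsf E^*[\xi']^2\le C\kappa/m+CT^{-1/2},\qquad\mathsf E^*[\bar\xi]^2\le Cm/T,$$
$$\mathsf E^*[\xi]^2=1+O\big(\sqrt{\kappa/m}+T^{-1/13}+m/T\big).$$

It remains to bound the variance of $[\xi]^2$. Let $\hat K$ be the unitary two-dimensional Fourier transform of $K$. Summing over the index pairs retained in $\xi$,
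$$[\xi]^2=\frac1n\sum\hat K_{k-j,\,k'-j'}\,x_{jk}x_{j'k'}\,\bar e_je_k\bar e_{j'}e_{k'} .$$
A monomial in which no phases cancel arises from at most 24 index tuples. Such monomials contribute at most $C\sum_{1\le|h|,|h'|\le H}|\hat K_{hh'}|^2v_hv_{h'}\le C\|K\|_F^2$ to the variance.

If two phases cancel, the symmetry $(j,k)\mapsto(-k,-j)$ reduces us to $j'=k$. Lemma A.4(a) gives $\sum_{k:|k-k'|\le H}|x_{kk'}|^2\le Cn\log^6T$. By the Cauchy–Schwarz inequality, these monomials contribute at most
$$\frac C{n^2}\sum_{j,k'}\Big(\sum_k|\hat K_{k-j,k'-k}\,x_{jk}x_{kk'}|\Big)^2\le\frac{C\log^6T}n\sum_{j,k,k'}|\hat K_{k-j,k'-k}|^2|x_{jk}|^2\le C\log^6T\,\|K\|_F^2 .$$
Since $m\le T^{1-\epsilon}$, we obtain $\beta^\top\hat V\beta=1+O_P(\sqrt{\kappa/m}+T^{-c})$. Polarisation and Lemma A.1 complete the proof. $\square$

### A.3 Proof of Theorem 1

The statistics $\mathcal L^{1/2}$ and $\mathcal T$ are maxima over contrasts of scales $T$ and $\gamma$, respectively. With $\hat V^{-1/2}Z_t$ replaced by $\varepsilon_t$, the limit in (a) follows from Donsker's theorem. The limit in (b) is the Gumbel law for $d$-dimensional moving sums, which holds for independent standard normal vectors when $T^\epsilon\le\gamma=o(T)$ (Kirch and Reckruehm, 2024).

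Proposition 2(a) transfers both limits to the statistics standardised by $V$, because $T^{-c}\mathsf a(T_0/\gamma)\to0$. By Proposition 2(b), replacing $V$ by $\hat V$ multiplies $\mathcal L$ by $1+o_P(1)$ and $\mathcal T$ by $1+o_P(1/\log(T/\gamma))$. Neither change affects the limit.

For (c), take $\mathcal E=\{\hat q=q\}$ in Proposition 2(a) and sum over the finitely many values of $q$. $\square$

### A.4 Proof of Theorem 3

In case (a), $\varphi\ge\pi$ is Lipschitz and $\varphi'$ has uniformly bounded variation, so Assumption 1 holds. In case (b) it is immediate. In both cases $N\asymp\kappa T$.

Carry out the folding with $L_1=\min(L,\lceil T^{1-\epsilon/2}\rceil)=o(T)$, which satisfies Assumption 4. By Proposition 2(a), it suffices to prove that $\hat V/V\to0$ in probability.

We have $\hat V\le(m+1)T_0^{-1}\sum_{t\in I}y_t^4$. By (F3), $\mathsf E^*y_t^4\le C(n^{-1}\sum_j|z_j|^2)^2\le C$. Hence $\hat V=O_P(m)$.

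Set $\nu=1$ in case (a). In case (b), set $\nu=2$ and $\delta=K\kappa^{-1/3}$, with a large constant $K$ chosen below. Then $m\delta\to0$ in both cases, so it is enough to show that $V\ge c/\delta$ with probability tending to one.

*Step 1: counting eigenvalues.* Under $\mathsf Q$, the $N$ folded series are independent with a common block diagonal covariance $\Sigma^c\oplus\Sigma^r\preceq\varphi(0)I$. Call $\varphi(0)$ minus an eigenvalue its *deficit*. For $x\ge\delta$, $\Sigma^c$ has at most $CTx$ deficits not exceeding $x^\nu$.

The corresponding number for $\Sigma^r$ is at most $CL_1x$. Indeed, the associated eigenvectors unfold to orthonormal sequences supported on a common set of at most $2L_1$ dates. Each has at least half of its Fourier mass in $\{\varphi(0)-\varphi\le2x^\nu\}$, a set of measure at most $Cx$. At each frequency their squared Fourier transforms sum to at most $2L_1$, by Bessel's inequality.

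*Step 2: an upper bound.* Let $E_{-1}$ and $E_0$ be the spans of the eigenvectors of $\Sigma^r$ and $\Sigma^c$, respectively, with deficit at most $\delta^\nu$. For $l\ge1$, let $E_l$ be spanned by all eigenvectors with deficit in $((2^{l-1}\delta)^\nu,(2^l\delta)^\nu]$. There are $O(\log T)$ such spaces. The dimension of $E_{-1}+\dots+E_l$ is at most $n_l$, where
$$n_{-1}=CL_1\delta+\log T=o(T\delta),\qquad n_l=CT2^l\delta\quad(l\ge0).$$

Let $\lambda$ and $g=\sum_lg_l$, $g_l\in E_l$, be the leading eigenvalue and unit eigenvector of the folded $T\times T$ Gram matrix divided by $N$. Let $\Delta$ be that matrix minus its mean. By (F1) and a net, with probability tending to one the restriction of $\Delta$ to $E_{-1}+\dots+E_l$ has norm at most $C\sqrt{n_l/N}$ for every $l$. Therefore
$$g^\top\Delta g=\sum_lg_l^\top\Delta\Big(g_l+2\sum_{l'<l}g_{l'}\Big)\le C\sum_l\sqrt{n_l/N}\,\|g_l\| .$$
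Subtract the deficits and maximise over $\|g_l\|$ for each $l\ge1$. This gives
$$\lambda-\varphi(0)\le C\sqrt{\delta/\kappa}\,\big(\|g_0\|+o(1)\big)+\frac C\kappa\sum_{l\ge1}(2^l\delta)^{1-\nu}.\tag{A.14}$$

*Step 3: a lower bound.* A standard Wishart matrix of order $b\to\infty$ with $N\ge b$ degrees of freedom has largest eigenvalue at least $N+c\sqrt{Nb}$ with probability tending to one. To see this, test it on the normalised sum of the first coordinate vector and the direction of the off-diagonal part of the first column. Restricting the Gram matrix to the frequencies $|\omega_j|\le\delta'$ thus gives
$$\lambda\ge\varphi(\delta')\big(1+c\sqrt{\delta'/\kappa}\big).$$

In case (a), take $\delta'=\delta$. Then $\lambda-\varphi(0)\ge c\sqrt{\delta/\kappa}$, while the last term of (A.14) is $O(\log T/\kappa)=o(\sqrt{\delta/\kappa})$.

In case (b), take $\delta'$ to be a small multiple of $\kappa^{-1/3}$. Then $\lambda-\varphi(0)\ge c\kappa^{-2/3}$, while the last term of (A.14) is at most $C\kappa^{-2/3}/K$. Choose $K$ large.

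In either case $\|g_0\|\ge c$, so $\sum_{|\omega_j|\le C\delta}|z_j|^2\ge cT$. The fine cells meeting this band contain at most $CT\delta$ frequencies. The Cauchy–Schwarz inequality in (A.9) gives $V\ge c/\delta$. Lemma A.1 transfers the conclusion to $\mathsf P$. $\square$

### A.5 Proof of Theorem 4

(a) Section A.1 and the proof of Proposition 2(a) apply to each segment, with $L=\gamma$. Here $\kappa=O(1)$, so $H\asymp T$. Since $\sum_j\|z_j\|^2\le qT$, every coarse $P_F$ is bounded. By Lemma A.3(a), so is $V$.

The Gaussian maximum $\mathcal S^\circ$ with zero offsets is $O_P(\sqrt{\log T})$. Hence $\max\|M(k)\|=O_P(\sqrt{\log T})=o_P(D_T)$, where the maximum is over all $k$ at distance at least $2\gamma$ from both ends of the segment. There are finitely many segments, so (a) follows.

(b) By (F1) and a net, $\sum_tY_tY_t^\top\preceq CTI_p$ with probability tending to one. On this event $S\preceq CT\bar\Sigma$. Fix $j$, drop it from $u_j,s_j,\rho_j$, and write $\lambda=\lambda_{q+1}(\bar\Sigma)$.

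Regress $Xu$ on $\hat G$, so that $u^\top X_t=\beta^\top\hat g_t+r_t$. Then
$$\|\beta\|^2\le u^\top Su/T=O_P(s^2),\qquad\sum_tr_t^2\le\lambda_{q+1}(S)=O_P(T\lambda).$$
The sums of $(u^\top X_t)^2$ over the two windows adjacent to $k_j$ differ in absolute value by $\gamma\rho s^2+O_P(\sqrt\gamma s^2)$. Replacing $u^\top X_t$ by $\beta^\top\hat g_t$ changes each sum by $O_P(s\sqrt{\gamma T\lambda}+T\lambda)$.

By (2) and $\rho\le C$, all these errors are $o_P(\gamma\rho s^2)$. Hence
$$C\sqrt\gamma\,\|\beta\|^2\|M(k_j)\|\ge\gamma\rho s^2\,(1-o_P(1)),$$
and $\|M(k_j)\|/D_T\to\infty$ in probability.

Thus, with probability tending to one, every change point is an exceedance, and by (a) every exceedance lies within $2\gamma$ of a change point. Since $\gamma=o(T)$, the deletion rule selects exactly one point near each. $\square$
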